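# An Exact Rank Test for Paramonotonicity of Analytic Operators, and its Complexity

Claude

*Autonomous unpublished manuscript*

Iusem proved that a monotone $\mathcal C^1$ operator is paramonotone if its Jacobian matrix never loses rank under symmetrization, and that the converse is false. We show that his condition is the first in a chain of rank tests, each obtained from the previous one by computing the kernel of a positive semidefinite matrix. For smooth monotone operators every test is sufficient, and the second is necessary on an open dense set. For real analytic monotone operators the chain characterizes paramonotonicity on any convex set with nonempty interior. On the whole space it reduces to Iusem's test applied once, to the mean Jacobian matrix.

We then consider rational polynomial operators of fixed degree which are known to be monotone. With at most one linear constraint, paramonotonicity is decidable in polynomial time. With any other fixed closed convex constraint with nonempty interior, and a growing number of free variables, it is hard for the universal theory of the reals from degree five on. On the nonnegative orthant it is complete for that theory from degree three on, and coNP-complete in degree two, where monotonicity is decidable in polynomial time.

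*Keywords:* paramonotone operators, variational inequalities, rank conditions, computational complexity

*2020 Mathematics Subject Classification:* 47H05, 90C33, 90C60

## 1. Introduction

Given a convex set $C\subset\mathbb R^n$ and an operator $T\colon C\to\mathbb R^n$, put
$$\rho(x,y)=\langle T(x)-T(y),x-y\rangle .$$
The operator is *monotone* in $C$ if $\rho\ge0$. A monotone operator is *paramonotone* if $\rho(x,y)=0$ forces $T(x)=T(y)$, and *strictly monotone* if it forces $x=y$. Paramonotonicity goes back to Bruck [5] and was named in [8]. It is a standard hypothesis in the convergence theory of algorithms for variational inequalities, so one would like to be able to verify it.

Monotonicity can be read off the Jacobian matrix $J_T(x)$: its symmetric part $\tilde J_T(x)$ must be positive semidefinite. Iusem [11] sought a similar criterion for paramonotonicity. He proved that a monotone operator is paramonotone if
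$$\ker\tilde J_T(x)\subset\ker J_T(x) \tag{1.1}$$
at every $x\in C$, that is, if the two matrices always have the same rank. This condition is necessary for affine operators, but he showed that terms of higher order can make an operator paramonotone when (1.1) fails. The linear theory was extended to linear relations in [4], and strict monotonicity within the paramonotone class has recently been studied in [3]. We know of no exact matrix criterion for nonlinear operators.

We give one here. At each point $x$ we construct subspaces $N_0(x)\supset N_1(x)\supset\cdots$, where $N_1(x)=\ker\tilde J_T(x)$ if $x$ is interior. Each is the kernel, within the preceding one, of an iterated Laplacian of $\tilde J_T$. The $k$-th test asks whether $N_k(x)\subset\ker J_T(x)$. Our main result, Theorem 3.4, says that *a real analytic monotone operator is paramonotone if and only if it passes one of these tests at every point*. For polynomials of degree $d$, the test with $k=\lceil d/2\rceil$ suffices. For $\mathcal C^\infty$ operators all the tests remain sufficient, and the second one is necessary on an open dense set. In contrast, (1.1) can fail at every point but one for a strictly monotone cubic operator.

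The directions along which $\rho$ vanishes to a given order are defined by polynomial equations of high degree. What makes a rank test possible is that monotonicity forces them to form a subspace. For convex functions such flags of subspaces are known from the work of Schulz [14], but here no potential is available. Our proof of generic necessity adapts the classical argument that nullity distributions have flat leaves [9, 10].

Section 2 studies the segments on which $\rho$ vanishes, and Section 3 contains the tests. In Section 4 we show that one need not examine the points separately when $C$ is the whole space or, for polynomial operators, a half-space. In Section 5 we prove that for every other fixed closed convex constraint, with additional free variables, the problem is computationally hard in degree five. We also determine its complexity in each degree on the orthant, which is the case of complementarity problems. Deciding convexity or strict convexity of a polynomial is known to be NP-hard [2], and convexity on a box is NP-hard already for cubics [1]. Those results reflect the difficulty of recognizing monotonicity itself, whereas all our instances are monotone by construction.

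Throughout, $C$ is convex with nonempty interior, and regularity of $T$ refers to an open set containing $C$. Smooth means $\mathcal C^\infty$. We write $\tilde A=\frac12(A+A^\top)$, and $|\cdot|$ is the Euclidean norm. We often use that $v^\top Sv=0$ implies $Sv=0$ when $S$ is symmetric positive semidefinite.

## 2. Null segments of monotone operators

In this section $T$ is of class $\mathcal C^1$ and monotone in $C$. Then $\tilde J_T$ is positive semidefinite on $C$ [11, Proposition 4.1], and
$$\rho(x+v,x)=\int_0^1 v^\top\tilde J_T(x+tv)v\,dt\qquad(x,\ x+v\in C). \tag{2.1}$$

**Definition 2.1.** A segment, half-line or line in $C$ with direction $v$ is *null* if $v^\top\tilde J_Tv$ vanishes on it. For $x\in C$ we put
$$N_0(x)=\{v: x\pm tv\in C\text{ for some }t>0\},$$
$$Z(x)=\{v\in N_0(x): v^\top\tilde J_T(x+tv)v=0\text{ for all small }|t|\}.$$

By convexity, $N_0(x)$ is a subspace and $x+y\in C$ for all small $y\in N_0(x)$. At interior points $N_0(x)=\mathbb R^n$. By (2.1), $\rho(x,y)=0$ exactly when $[x,y]$ is null. The next observation is implicit in the proofs of [11, Propositions 4.2 and 4.3].

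**Proposition 2.2.** *$T$ is paramonotone in $C$ iff $Z(x)\subset\ker J_T(x)$ for all $x\in C$. It is strictly monotone in $C$ iff $Z(x)=\{0\}$ for all $x\in C$.*

**Proof.** If $\rho(x+v,x)=0$, then $v\in Z(x+tv)$ for $0<t<1$. Together with $T(x+v)-T(x)=\int_0^1J_T(x+tv)v\,dt$, this gives both "if" parts.

Conversely, if $v\in Z(x)$, then $\rho(x+tv,x)=0$ for small $t$. Paramonotonicity gives $T(x+tv)=T(x)$, hence $J_T(x)v=0$. Strict monotonicity gives $v=0$. □

An unbounded null set constrains the operator everywhere.

**Proposition 2.3.**

(i) *If $C=\mathbb R^n$ and some line with direction $v$ is null, then $\tilde J_T(y)v=0$ for all $y$, and $J_T(y)v$ does not depend on $y$.*

(ii) *If $T$ is polynomial and some half-line in $\operatorname{int}C$ with direction $v$ is null, then $\tilde J_T(y)v=0$ for all $y$.*

**Proof.** We first check, by Minty's usual argument, that $T$ is affine on any null segment $[a,b]\subset\operatorname{int}C$. For $t\in[0,1]$, let $m=(1-t)a+tb$ and $p=(1-t)T(a)+tT(b)$. For $y\in C$,
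$$\langle T(y)-p,y-m\rangle=(1-t)\rho(y,a)+t\rho(y,b)-t(1-t)\rho(a,b)\ge0 .$$
Take $y=m+se$, divide by $s>0$ and let $s\to0$. Then $\langle T(m)-p,e\rangle\ge0$ for every $e$, so $T(m)=p$.

Now let $\{x+tv:t\ge0\}\subset\operatorname{int}C$ be null. Then $T(x+tv)=T(x)+tw$, where $w=J_T(x)v$ and $\langle w,v\rangle=0$. For $y\in C$ and $t\ge0$,
$$0\le\rho(y,x+tv)=\rho(y,x)-t\big[\langle T(y)-T(x),v\rangle+\langle w,y-x\rangle\big].$$
Letting $t\to\infty$, we obtain
$$\langle T(y)-T(x),v\rangle+\langle w,y-x\rangle\le0\qquad(y\in C). \tag{2.2}$$

(i) We may replace $(v,w)$ by $(-v,-w)$, so (2.2) is an equality. Differentiating it gives $J_T(y)^\top v=-w$. Hence $v^\top\tilde J_T(y)v=0$, so $\tilde J_T(y)v=0$ and $J_T(y)v=w$.

(ii) For $y\in\operatorname{int}C$ and $s\ge0$ we have $y+sv\in C$. The polynomial $s\mapsto\langle T(y+sv),v\rangle$ is nondecreasing for $s\ge0$. It is bounded above there by (2.2), because $\langle w,v\rangle=0$. So it is constant, and $\tilde J_T(y)v=0$. This polynomial identity extends from $\operatorname{int}C$ to $\mathbb R^n$. □

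## 3. The case of smooth operators

In this section $T$ is smooth and monotone in $C$. For a subspace $N$ with orthogonal projection $P$, let $\Delta_N=\sum_{i,j}P_{ij}\partial_i\partial_j$ be the Laplacian along $N$. It acts on matrices entry by entry.

**Definition 3.1.** Fix $x\in C$. Starting from $N_0(x)$, define for $k\ge0$
$$M_k(x)=P_k(x)\,\big(\Delta_{N_k(x)}^{\,k}\tilde J_T\big)(x)\,P_k(x),\qquad N_{k+1}(x)=N_k(x)\cap\ker M_k(x).$$
Here $P_k(x)$ is the orthogonal projection onto $N_k(x)$, and this subspace is kept fixed during the differentiation. For $k\ge1$, we say that $T$ *passes the $k$-th test at $x$* if $N_k(x)\subset\ker J_T(x)$.

We will see that each $M_k$ is positive semidefinite. Hence $N_k$ is the kernel of
$$B_k=I-P_0+M_0+\dots+M_{k-1},$$
and the $k$-th test says that appending the rows of $J_T(x)$ to $B_k(x)$ does not increase its rank. At an interior point $B_1=\tilde J_T$, so the first test is (1.1).

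Let $H_k\colon N_k\to N_k$ be the homogeneous term of degree $2k+1$ in the Taylor expansion of $y\mapsto P_kT(x+y)$, $y\in N_k$. Let $\Sigma_k(y)$ be the symmetric part of its Jacobian, an operator on $N_k$. We omit $x$ from the notation when it is fixed.

**Proposition 3.2.** *For all $x\in C$ and $k\ge0$:*

(i) $P_k\tilde J_T(x+y)P_k=O(|y|^{2k})$ *as $y\to0$ in $N_k$;*

(ii) $N_k=\{v\in N_0: v^\top\tilde J_T(x+tv)v=O(t^{2k})\text{ as }t\to0\}$;

(iii) *$M_k$ is positive semidefinite, and*
$$N_{k+1}=\{v\in N_k:\Sigma_k(y)v=0\text{ for all }y\in N_k\}=\{v\in N_k: v^\top\Sigma_k(v)v=0\};$$

(iv) *if $k\ge1$ and $v\in N_{k+1}$, then $\Sigma_k(v)=0$.*

**Proof.** Items (i) and (ii) are trivial for $k=0$. Assuming them for $k$, we prove (iii) and (iv) for $k$, and then (i) and (ii) for $k+1$.

By (i), for $y\in N_k$ we have, as operators on $N_k$,
$$P_k\tilde J_T(x+y)=\Sigma_k(y)+\Sigma'(y)+O(|y|^{2k+2}), \tag{3.1}$$
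where $\Sigma_k$ and $\Sigma'$ are homogeneous of degrees $2k$ and $2k+1$. The left-hand side is positive semidefinite for small $y$. By scaling, $\Sigma_k(y)$ is positive semidefinite for every $y\in N_k$. Thus $H_k$ is monotone in the whole space $N_k$.

A form $p$ of degree $2k$ on $N_k$ has mean $\Delta_{N_k}^kp/(2^kk!)$ with respect to the standard Gaussian measure of $N_k$. Therefore the restriction of $M_k$ to $N_k$ is a positive multiple of the Gaussian mean of $\Sigma_k$. So $M_k$ is positive semidefinite, and its kernel in $N_k$ is the common kernel of the operators $\Sigma_k(y)$. This is the first equality in (iii).

Every $v$ in this common kernel satisfies $v^\top\Sigma_k(v)v=0$. Conversely, if $v\ne0$ satisfies this equation, then the line $\mathbb Rv$ is null for $H_k$, by homogeneity. Proposition 2.3(i), applied to $H_k$ on $N_k$, gives $\Sigma_k(y)v=0$ for all $y$. This proves (iii).

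For such $v$, the same proposition shows that $J_{H_k}(y)v$ is constant. If $k\ge1$, the constant is $J_{H_k}(0)v=0$. Then $H_k(y+v)=H_k(y)$ for all $y$, so $\Sigma_k(v)=\Sigma_k(0)=0$. This proves (iv).

For $v\in N_{k+1}$, $y\in N_k$ and small $t$ of either sign, (3.1) now gives
$$0\le v^\top\tilde J_T(x+ty)v=t^{2k+1}v^\top\Sigma'(y)v+O(t^{2k+2}).$$
Hence $v^\top\Sigma'(y)v=0$. By polarization in $v$ we obtain (i) for $k+1$, and with it the inclusion "$\subset$" in (ii) for $k+1$.

For the other inclusion, let $v\in N_0$ satisfy $v^\top\tilde J_T(x+tv)v=O(t^{2k+2})$. Then $v\in N_k$ by (ii), and $v^\top\Sigma_k(v)v=0$ by (3.1). So $v\in N_{k+1}$ by (iii). □

By (ii), $Z(x)\subset N_k(x)$ for every $k$. At most points, equality is reached after two steps.

Let $U$ be the set of interior points near which $\dim N_1$ and $\dim N_2$ are constant. The rank of a continuous matrix function is locally constant on an open dense set. Where this holds for $\tilde J_T$, the matrices $P_1$, $M_1$ and $B_2$ are smooth, and the same remark applies to $B_2$. So $U$ is open and dense in $\operatorname{int}C$, and $P_1$, $P_2$ are smooth in $U$.

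**Proposition 3.3.** *$Z(x)=N_2(x)$ for all $x\in U$.*

**Proof.** By a *section of $N_j$* we mean a smooth vector field $X$ on $U$ with $X(x)\in N_j(x)$ for all $x$. We write $\partial_XY$ for the derivative of $Y$ in the direction $X$.

Let $X,Y$ be sections of $N_1$, and put $x_t=x+tX(x)$. Since $\tilde J_T(x_t)Y(x_t)=0$,
$$Y(x)^\top\tilde J_T(x_t)Y(x)=\big(Y(x_t)-Y(x)\big)^\top\tilde J_T(x_t)\big(Y(x_t)-Y(x)\big).$$
Dividing by $t^2$ and using (3.1), we get at each point of $U$
$$Y^\top\Sigma_1(X)Y=(\partial_XY)^\top\tilde J_T\,(\partial_XY).$$
In view of Proposition 3.2(iii) and (iv), this has two consequences.

(a) If $X,Y$ are sections of $N_1$ and at least one is a section of $N_2$, then $\partial_XY$ is a section of $N_1$.

(b) If $X$ is a section of $N_1$ and $\partial_XX(x)\in N_1(x)$, then $X(x)\in N_2(x)$.

Now let $X,Y$ both be sections of $N_2$, and put $W=\partial_XY$. By (a), the field $W$ is a section of $N_1$, and then so are $\partial_WY$ and $V=\partial_WX-\partial_XW$. The symmetry of second derivatives gives
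$$\partial_WW=\partial_W(\partial_XY)=\partial_X(\partial_WY)+\partial_VY .$$
Both terms on the right are sections of $N_1$, again by (a). By (b), $\partial_XY$ is a section of $N_2$.

Write $P=P_2$. Differentiating $PY=Y$ gives $(\partial_XP)Y=(I-P)\partial_XY=0$ for every section $Y$ of $N_2$. Hence $(\partial_XP)P=0$, and $P(\partial_XP)=0$ by transposition. Since $P=P^2$, we conclude that $\partial_XP=0$.

Finally, given $x\in U$ and $v\in N_2(x)$, take $X=P(\cdot)v$. The projection $P$ is constant along the integral curve of $X$ through $x$, so this curve is $x+tv$. Thus $v\in N_2(x+tv)\subset\ker\tilde J_T(x+tv)$ for small $|t|$, which means that $v\in Z(x)$. □

**Theorem 3.4.** *Let $T$ be smooth and monotone in $C$.*

(i) *If at each point of $C$ the operator passes some test, then it is paramonotone in $C$.*

(ii) *If $T$ is paramonotone in $C$, then it passes the second test on an open dense subset of $\operatorname{int}C$.*

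(iii) *If $T$ is real analytic, then it is paramonotone in $C$ iff it passes some test at each point of $C$. It is strictly monotone in $C$ iff at each $x\in C$ some $N_k(x)$ is $\{0\}$.*

(iv) *If $T$ is polynomial of degree at most $d$, with $d\ge1$, then in (iii) one can take $k=\lceil d/2\rceil$ at all points.*

**Proof.** In each case we apply Proposition 2.2. Item (i) follows from $Z(x)\subset N_k(x)$, and (ii) from Proposition 3.3.

An analytic function of $t$ which vanishes to infinite order at $0$ vanishes near $0$. So in case (iii), Proposition 3.2(ii) gives $Z(x)=\bigcap_kN_k(x)$. A decreasing sequence of subspaces is eventually constant, hence $Z(x)=N_k(x)$ for large $k$.

In case (iv), $v^\top\tilde J_T(x+tv)v$ has degree at most $d-1$ in $t$. Thus $Z(x)=N_k(x)$ as soon as $2k\ge d$. □

These statements are sharp. For $k\ge2$, the operator
$$T(x_1,x_2)=\big(x_1^{2k-1}-x_2,\ x_1+x_2^{2k-1}\big)$$
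is strictly monotone in $\mathbb R^2$. The case $k=2$ is the example of [11]. Here $N_{k-1}(0)=\mathbb R^2$ and $J_T(0)\ne0$, so the index in (iv) cannot be lowered. If the power is replaced by a strictly increasing smooth function whose derivatives all vanish at $0$, then every test fails at the origin. So analyticity cannot be replaced by smoothness in (iii).

Nor can the first test replace the second in (ii). Let $R$ be the rotation of $\mathbb R^2$ by $\pi/2$, and take
$$T(x)=|x|^2\big(x+\sqrt3\,Rx\big). \tag{3.2}$$
For $x\ne0$, in the orthonormal basis $x/|x|$, $Rx/|x|$,
$$J_T(x)=|x|^2\begin{bmatrix}3&-\sqrt3\\3\sqrt3&1\end{bmatrix},\qquad \tilde J_T(x)=|x|^2\begin{bmatrix}3&\sqrt3\\\sqrt3&1\end{bmatrix}.$$
So $T$ is monotone, and the two ranks are $2$ and $1$ at every $x\ne0$. A null segment would extend to a null line, since $T$ is polynomial. By Proposition 2.3(i), its direction would lie in $\ker\tilde J_T(x)$ for all $x$. But this kernel rotates with $x$. Hence $T$ is strictly monotone, although (1.1) fails everywhere outside the origin.

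The step at which the chain reaches $\{0\}$ measures the growth of $\rho$.

**Proposition 3.5.** *Let $x\in\operatorname{int}C$ and $k\ge1$. Then $N_k(x)=\{0\}$ iff there is $c>0$ such that $\rho(y,z)\ge c|y-z|^{2k}$ for all $y,z$ near $x$.*

**Proof.** For $v\in N_k(x)$ we have $\rho(x+tv,x)=O(t^{2k+2})$, which gives the "if" part.

Suppose that $N_k(x)=\{0\}$. For $|v|=1$, let $p_{y,v}$ be the Taylor polynomial of order $2k-2$ at $0$ of $\varphi(t)=v^\top\tilde J_T(y+tv)v$. A nonnegative smooth function which is $O(|t|^{2k-1})$ is $O(t^{2k})$. So $p_{x,v}\ne0$ by Proposition 3.2(ii). By compactness, the coefficient vector of $p_{y,v}$ is bounded away from zero for $y$ near $x$ and $|v|=1$.

Equivalence of norms on polynomials of degree at most $2k-2$ now gives $\int_0^h|p_{y,v}|\ge c'h^{2k-1}$ for $0<h\le1$ and some $c'>0$. Since $\varphi\ge0$,
$$\rho(y+hv,y)=h\int_0^h|\varphi(t)|\,dt\ge c'h^{2k}-O(h^{2k+1})$$
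for small $h$, uniformly in $y$ and $v$. □

For the operators of saddle point problems, the phenomenon in (3.2) does not occur. This gives a generic converse to [11, Proposition 4.5].

**Proposition 3.6.** *If $K(u,w)$ is smooth and $T=(\nabla_uK,-\nabla_wK)$ is paramonotone in $C$, then (1.1) holds on an open dense subset of $\operatorname{int}C$.*

**Proof.** By Propositions 2.2 and 3.3, it suffices to show that $N_1(x)=N_2(x)$ for $x\in U$. Here $N_1=\ker\nabla^2_{uu}K\times\ker\nabla^2_{ww}K$. Take $v=(a,0)\in N_1(x)$, and write $X=P_1(\cdot)v=(\alpha(\cdot),0)$.

Differentiate $\nabla^2_{uu}K\,\alpha=0$ along $v$. By the symmetry of third derivatives, at $x$ we have
$$\nabla^2_{uu}K\,\partial_v\alpha=-\nabla_u\big(a^\top\nabla^2_{uu}K\,a\big).$$
The right-hand side is zero, because the function in parentheses is nonnegative near $x$ and vanishes at $x$. So $\partial_XX(x)\in N_1(x)$, and $v\in N_2(x)$ by statement (b) in the proof of Proposition 3.3. Vectors $(0,b)$ are treated in the same way. As $N_2(x)$ is a subspace, it equals $N_1(x)$. □

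## 4. The case of at most one linear constraint

On the whole space, an analytic monotone operator is paramonotone exactly when one linear operator is.

**Theorem 4.1.** *Let $T$ be real analytic and monotone in $\mathbb R^n$, and let $A$ be the mean of $J_T$ over any cube with nonempty interior. Then, for all $x$,*
$$Z(x)=\ker\tilde A=\bigcap_y\ker\tilde J_T(y).$$
*The operator $T$ is paramonotone iff $\operatorname{rank}A=\operatorname{rank}\tilde A$, and strictly monotone iff $\tilde A$ is nonsingular.*

**Proof.** If $v\in\ker\tilde A$, then the nonnegative function $v^\top\tilde J_Tv$ has mean zero on the cube. It therefore vanishes on the cube, and by analyticity everywhere. So $v\in Z(x)$.

If $0\ne v\in Z(x)$, then the whole line $x+\mathbb Rv$ is null, again by analyticity. Proposition 2.3(i) gives $\tilde J_T(y)v=0$ for all $y$, which in turn implies $v\in\ker\tilde A$. It also shows that $J_T(y)v$ is constant, hence equal to $Av$.

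By Proposition 2.2, $T$ is strictly monotone iff $\ker\tilde A=\{0\}$, and paramonotone iff $\ker\tilde A\subset\ker A$. The opposite inclusion always holds, since $Av=0$ implies $v^\top\tilde Av=0$. So the last condition amounts to equality of the ranks. □

The averaging is essential. Slot, Steurer and Wiedmer [15] proved that a convex polynomial whose Hessian is everywhere singular is affine along a fixed direction. Example (3.2) shows that the analogous statement for monotone polynomial operators is false.

**Proposition 4.2.** *Let $T$ be polynomial and monotone in a closed half-space $C$ with boundary $E$. Let $P$ be the orthogonal projection onto $E-E$, and put*
$$V=\{v:\tilde J_T(y)v=0\ \ \forall y\in\mathbb R^n\},\qquad V_E=\{v\in E-E:P\tilde J_T(y)v=0\ \ \forall y\in E\}.$$
*Then $T$ is paramonotone in $C$ iff $J_T(y)V=\{0\}$ for all $y\in\mathbb R^n$ and $J_T(y)V_E=\{0\}$ for all $y\in E$.*

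**Proof.** Let $x\in\operatorname{int}C$ and $0\ne v\in Z(x)$. One of the half-lines from $x$ with directions $\pm v$ lies in $\operatorname{int}C$. It is null because $T$ is polynomial, so $v\in V$ by Proposition 2.3(ii). The reverse inclusion is clear, hence $Z(x)=V$.

For $x\in E$, apply Theorem 4.1 to $y\mapsto PT(x+y)$ on $E-E$. This gives $Z(x)=V_E$. We conclude by Proposition 2.2, since a polynomial identity on $\operatorname{int}C$ holds on $\mathbb R^n$. □

## 5. The complexity of detecting paramonotonicity

We now consider polynomial operators of bounded degree with rational coefficients written in binary. Monotonicity is given as a promise, and our reductions produce only operators which satisfy it. At one rational point of a rational polyhedron, the test of Theorem 3.4(iv) takes polynomial time, since it needs a bounded number of kernel computations. The question is the cost of covering all points.

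The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ consists of their complements. One has $\mathrm{coNP}\subset\forall\mathbb R$. On a rational polyhedron, the definition of paramonotonicity is a universal sentence, so the problem belongs to $\forall\mathbb R$.

It is $\exists\mathbb R$-complete to decide whether a system
$$p_1(\xi)=\dots=p_r(\xi)=0,\qquad \xi\in\mathbb R^\ell, \tag{5.1}$$
of integer polynomials of degree at most two is solvable [13]. Replacing each unknown by a difference of two unknowns, we may assume that a solvable system has a solution $\xi\ge0$.

We may also change coordinates. If $G$ is invertible, the substitution $x=Gx'+g$, $T'(x')=G^\top T(x)$ preserves $\rho$, paramonotonicity and the degree.

**Proposition 5.1.** *Let $j\in\{1,2\}$, and suppose that $|w|^2\le c(1+|u|^2)$ for all $(u,w)\in C$. Let $A(u)$ be a matrix of polynomials of degree at most $j$ which do not involve $u_1$. Assume that $A(u)\eta=0$ and $\eta_1=0$ together imply $\eta=0$. Let $\Gamma$ be the sum of the absolute values of all coefficients of all entries of $\nabla^2_{uu}\frac12|A(u)w|^2$, and put*
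$$K(u,w)=(c\Gamma+1)(1+|u|^2)^{j+1}-\tfrac12|A(u)w|^2+u_1w_1 .$$
*Then $T=(\nabla_uK,-\nabla_wK)$ has degree at most $2j+1$ and is monotone in $C$. If $C$ contains distinct points $(u,w)$, $(u,w')$ with $A(u)(w-w')=0$, then $T$ is not paramonotone. Otherwise it is strictly monotone.*

**Proof.** The matrix $\tilde J_T$ is block diagonal, with blocks $\nabla^2_{uu}K$ and $A(u)^\top A(u)$. The entries of $\nabla^2_{uu}\frac12|A(u)w|^2$ are quadratic forms in $w$ whose coefficients have degree at most $2j-2$ in $u$. On $C$, the norm of this matrix is therefore at most
$$\Gamma(1+|u|^2)^{j-1}|w|^2\le c\Gamma(1+|u|^2)^j .$$
The eigenvalues of $\nabla^2(1+|u|^2)^{j+1}$ are at least $(1+|u|^2)^j$. So $\nabla^2_{uu}K$ is positive definite on $C$, and $T$ is monotone.

By (2.1), $\rho$ vanishes at the pair $(u,w)$, $(u',w')$ iff $u=u'$ and $A(u)(w-w')=0$. If two such points are distinct, then $w_1\ne w_1'$. The values of $\partial K/\partial u_1$ at them differ by $w_1-w_1'$, so the values of $T$ differ. □

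**Theorem 5.2.** *Fix a closed convex set $C_0\subset\mathbb R^m$ with nonempty interior and a degree $d$. Consider the following problem: given $n$ and a polynomial operator of degree at most $d$ which is monotone in $C=C_0\times\mathbb R^n$, decide whether it is paramonotone in $C$.*

(i) *If $C_0$ is $\mathbb R^m$ or a rational half-space, the problem is solvable in polynomial time.*

(ii) *If $C_0$ is neither $\mathbb R^m$ nor a half-space, and $d\ge5$, the problem is $\forall\mathbb R$-hard. It is $\forall\mathbb R$-complete if, in addition, $C_0$ is a rational polyhedron.*

**Proof.** (i) On the whole space, integrate $J_T$ over the unit cube term by term and apply Theorem 4.1. On a half-space, parametrize $E$ and equate coefficients in Proposition 4.2. Then $V$ and $V_E$ are the solution spaces of rational linear systems of polynomial size. The two conditions are checked on their bases.

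(ii) Let $D$ be the recession cone of $C_0$. We claim that $D\cup(-D)\ne\mathbb R^m$. Since $C_0\ne\mathbb R^m$, the cone $D$ lies in a half-space $\{z:\langle a,z\rangle\ge0\}$. If the claim were false, $D$ would contain every $z$ with $\langle a,z\rangle>0$, and so would equal this half-space. Then $C_0$ would be a half-space too.

As $D\cup(-D)$ is closed, there is a rational vector $e$ outside it. After a fixed rational change of coordinates, $0\in\operatorname{int}C_0$ and $e$ is a coordinate vector. Call this coordinate $w$ and the remaining ones $z$. There is an integer $c$ such that $w^2\le c(1+|z|^2)$ on $C_0$. Otherwise, normalizing an unbounded sequence of points of $C_0$ would show that $e$ or $-e$ belongs to $D$.

Given (5.1), take $n=\ell+1$ free variables $(u_1,\xi)$. Put $u=(u_1,z,\xi)$, and let $A(u)$ be the column with entries $p_i(\xi)$. Proposition 5.1 with $j=2$ produces, in polynomial time, a monotone operator of degree at most five. Since $0\in\operatorname{int}C_0$, this operator fails to be paramonotone exactly when (5.1) is solvable. □

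Thus two inequalities, such as $0\le x_1\le1$, already make the problem as hard as it can be on a polyhedron. On the orthant, hardness begins at a lower degree. Affine operators are settled by [11, Proposition 3.2], and the next theorem covers all other degrees.

**Theorem 5.3.** *Let $C=\mathbb R^n_+$, with $n$ part of the input.*

(i) *For quadratic operators, monotonicity in $C$ is decidable in polynomial time. For the monotone ones, so is the validity of (1.1) throughout $C$.*

(ii) *Deciding paramonotonicity of monotone quadratic operators is coNP-complete.*

(iii) *For each fixed $d\ge3$, deciding paramonotonicity of monotone operators of degree at most $d$ is $\forall\mathbb R$-complete.*

**Proof.** (i) Write $J_T(x)=A_0+\sum_ix_iA_i$. Then $T$ is monotone in $C$ iff $\tilde A_0,\dots,\tilde A_n$ are positive semidefinite. In that case, for $x\ge0$ with support $I$,
$$\ker\tilde J_T(x)=\ker\tilde A_0\cap\bigcap_{i\in I}\ker\tilde A_i. \tag{5.2}$$
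If (1.1) holds at $0$ and at the unit vectors $e_i$, then $\ker\tilde A_0\subset\ker A_0$ and $\ker\tilde A_0\cap\ker\tilde A_i\subset\ker A_i$. By (5.2), it then holds throughout $C$. So $n+1$ points suffice.

(ii) By Theorem 3.4(iv), $T$ is not paramonotone iff it fails the first test at some $x\in C$. Let $I$ be the support of $x$ and $\mathbf 1_I$ its indicator vector. By (5.2), $N_1(x)=\mathbb R^I\cap\ker\tilde J_T(x)$ depends only on $I$. The points $\mathbf 1_I$ and $\mathbf 1_I+e_i$, $i\in I$, have support $I$ and affinely span $\mathbb R^I$. Since $J_T$ is affine, the test also fails at one of them. This certificate places the problem in coNP.

For hardness, take an instance of 3-SAT, with three literals in each clause. As in the classical reduction to the clique problem [12], we use a graph on the occurrences of literals. Write $i\sim j$ if $i$ and $j$ are distinct occurrences which lie in the same clause or contradict each other. Introduce a variable $x_i$ for each occurrence and one more variable $x_0$. For each clause $\gamma$ put $(Lx)_\gamma=\sum_{i\in\gamma}x_i-x_0$, and define
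$$T(x)=L^\top Lx+F(x),\qquad F_0=0,\qquad F_i(x)=\sum_{j\sim i}\big(2x_ix_j-x_j^2\big).$$
The off-diagonal part of $J_F$ is skew-symmetric. By (2.1), with $v=x-y$,
$$\rho(x,y)=|Lv|^2+\sum_i\sum_{j\sim i}(x_j+y_j)\,v_i^2 .$$
Hence $T$ is monotone in the orthant.

Suppose that $\rho(x,y)=0$ and $v\ne0$. If $v_i\ne0$ and $j\sim i$, then $x_j=y_j=0$, so $v_j=0$. In particular each clause contains at most one occurrence with $v_i\ne0$. Since $Lv=0$ and $v\ne0$, it follows that $v_0\ne0$ and that each clause contains exactly one. These occurrences do not contradict each other, so the formula is satisfiable. An unsatisfiable formula therefore gives a strictly monotone operator.

If the formula is satisfiable, choose one true occurrence in each clause. Let $x$ be $1$ at these indices and at index $0$, and $0$ elsewhere. Then $Lx=0$ and $\rho(x,0)=0$. But $T(0)=0$, while $T_i(x)\le-1$ for each occurrence $i$ not chosen. So $T$ is not paramonotone.

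(iii) Write $p_i(\xi)=(1,\xi)^\top Q_i(1,\xi)$ with $Q_i$ rational. Let $u=(u_1,\xi)$. Define the affine matrix $A(u)$ by letting $A(u)\eta$, for $\eta\in\mathbb R^{\ell+1}$, have the components
$$\eta_{s+1}-\xi_s\eta_1\quad(1\le s\le\ell),\qquad (1,\xi)^\top Q_i\eta\quad(1\le i\le r). \tag{5.3}$$
Its kernel is spanned by $(1,\xi)$ if $\xi$ solves (5.1), and is $\{0\}$ otherwise. The set
$$C=\Big\{(u_1,\xi,w):\ \xi\ge0,\ w\ge0,\ u_1-\sum_sw_s\ge0\Big\}$$
is an orthant up to a rational linear change of coordinates, and $|w|\le u_1$ on it.

Proposition 5.1 with $j=c=1$ gives a monotone cubic operator, which is strictly monotone if (5.1) is unsolvable. If $\xi\ge0$ is a solution, take $w=(1,\xi)$, $w'=0$ and $u_1=\sum_sw_s$. The proposition then shows that the operator is not paramonotone. □

On the whole space the situation in (i) and (ii) is reversed: paramonotonicity is easy to decide, and the sufficient condition is hard. The proof uses convexification by quartic terms, as in [2].

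**Proposition 5.4.** *Deciding whether (1.1) holds at all $x\in\mathbb R^n$ is $\forall\mathbb R$-complete for strictly monotone cubic operators.*

**Proof.** Membership is clear. Take $A(u)$ as in (5.3), and let $A'(a)=A(a)-A(0)$. Let $\Lambda\ge1$ be the sum of the absolute values of all coefficients of $A$, and put
$$f(u,w)=\tfrac12|A(u)w|^2+\Lambda^2\big((1+|u|^2)^2+|w|^4\big).$$
Write $q=(1+|u|^2)|a|^2+|w|^2|\eta|^2$. The second derivative of $f$ in the direction $(a,\eta)$ is at least
$$|A(u)\eta+A'(a)w|^2+2\langle A(u)w,A'(a)\eta\rangle+4\Lambda^2q .$$
The middle term is at most $\Lambda^2q$ in absolute value. When $a=0$ and $w=0$, the second derivative equals $|A(u)\eta|^2$.

So $\nabla^2f$ is positive semidefinite, and a nonzero $(a,\eta)$ lies in its kernel iff $a=0$, $w=0$ and $A(u)\eta=0$. Let $T$ be $\nabla f$ plus the skew-symmetric linear map whose $u_1$-component is $w_1$, whose $w_1$-component is $-u_1$, and whose other components vanish. Then $\tilde J_T=\nabla^2f$.

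No nontrivial segment is null, since $w$ cannot remain zero along a direction with $\eta\ne0$. Thus $T$ is strictly monotone. For a nonzero kernel vector $(0,\eta)$, the $u_1$-component of its image under $J_T$ is $\eta_1\ne0$. Hence (1.1) fails somewhere iff (5.1) is solvable. □

## 6. Final remarks

The linear structure behind our tests does not come from smoothness. Let $T$ be any monotone point-to-set operator with nonempty values on $C$. Fix $x\in C$ and put $\Omega(v)=T(x+v)-T(x-v)$ whenever $x\pm v\in C$. This operator is odd and monotone. Take $u_i\in\Omega(v_i)$ and convex weights $\lambda_i$, and put
$$\bar v=\sum_i\lambda_iv_i,\qquad \bar u=\sum_i\lambda_iu_i,\qquad \varepsilon=\sum_i\lambda_i\langle u_i,v_i\rangle .$$
We average the monotonicity inequalities, in the manner of the transportation formula of [6]. From $\langle u_i+u_j,v_i+v_j\rangle\ge0$ we get $\langle\bar u,\bar v\rangle\ge-\varepsilon$. For $u\in\Omega(\bar v/2)$, the inequalities $\langle u-u_i,\bar v/2-v_i\rangle\ge0$ then give
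$$\langle u,\bar v/2\rangle\le\varepsilon-\tfrac12\langle\bar u,\bar v\rangle\le\tfrac32\,\varepsilon .$$
Consequently, for each $\alpha>0$, the directions $v\in N_0(x)$ with $\sup\langle\Omega(tv),tv\rangle=O(|t|^\alpha)$ form a subspace. Smoothness is what allows us to compute these subspaces from matrices.

Theorem 5.3(iii) shows that, from degree three on, searching for a point where the test fails is as hard as searching for a singular member of an affine family of real matrices, a problem studied in [7].

Our classification leaves a gap. For a fixed rational polyhedron $C_0$, the problem of Theorem 5.2 is polynomial in degree two, because $N_1$ is constant on the relative interior of each of a bounded number of faces. We do not know its complexity in degrees three and four when $C_0$ is neither the whole space nor a half-space.
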